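# Lattice Sudocodes – Order-Optimal Zero–One Measurement of Sparse Signals with Distinct Subset Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sudocodes recover a $K$-sparse signal $x\in\mathbb{R}^N$ whose non-zero values have distinct subset sums from $O(K\log N)$ non-adaptive zero–one measurements. We show that for this signal class the optimal number is $\Theta(K+\log N)$. Throughout, measurements are exact, $K$ is large, and a random matrix must succeed with high probability on each fixed signal. If $\log N=o(\sqrt K)$, then $(1+o(1))K$ measurements suffice, which is asymptotically optimal, and decoding takes $K\,\mathrm{polylog}(N)$ arithmetic operations. For arbitrary $N$, we need $K+O(K^{7/8}+\sqrt K\log N)$ measurements with a decoder polynomial in $K$ and $\log N$, or $(1+\epsilon)K+\log_2N$ measurements with a decoder polynomial in $N$ for fixed $\epsilon>0$. When $N$ is superpolynomial in $K$, these bounds fall below the coin weighing bound $\Theta(K\log N/\log K)$ for unrestricted sparse signals. The decoder replaces the search for matching measurements by a search for integer relations among measurements.**

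## I. Introduction

Sarvotham, Baron and Baraniuk [1] introduced sudocodes for measuring a signal $x\in\mathbb{R}^N$ with $K$ non-zero entries as $y=\Phi x$, where $\Phi\in\{0,1\}^{M\times N}$. They assume that different subsets of the non-zero entries have different sums. Under this assumption they obtain $M=O(K\log N)$ and decoding time $O(K\log K\log N)$.

Without the assumption, the right order for zero–one matrices is $K\log N/\log K$ [2]. The obstruction is that a signal with equal non-zero entries yields only $\log(K+1)$ bits per measurement. When subset sums are distinct, one measurement can carry $K$ bits. Extracting them, however, means solving a subset sum problem whose weights are both arbitrary and unknown.

In this paper, we show that lattice reduction extracts on the order of $\sqrt K$ of these bits per measurement, for *every* signal in the class of [1]. The values need not be random or linearly independent over $\mathbb{Q}$, and the decoder has no prior knowledge of them. They may be $1,2,4,\dots,2^{K-1}$, or the reciprocals of $K$ primes. Table I lists the resulting bounds.

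**TABLE I.** Recovery with zero–one matrices. DSS stands for distinct subset sums. The new upper bounds hold for large $K$, with failure probability $K^{-c}$ for any fixed $c$.

| | Signals | Measurements | Decoding |
|---|---|---|---|
| Sudocodes [1] | DSS | $O(K\log N)$ | $O(K\log K\log N)$ |
| Bshouty–Mazzawi [2] | all $K$-sparse | $O(K\log N/\log K)$ | no efficient decoder given |
| Corollary 1 | DSS, $\log N=o(\sqrt K)$ | $(1+o(1))K$ | $K\,\mathrm{polylog}(N)$ |
| Theorem 1, $\lambda=\sqrt K$ | DSS | $K+O(K^{7/8}+\sqrt K\log N)$ | $\mathrm{poly}(K,\log N)$ |
| Theorem 2 | DSS | $(1+\epsilon)K+\log N$ | $N^{O(1/\epsilon)}$ |
| Theorem 3(a) | DSS | at least $\max(K,\log N-2)$ | any |

For example, at $N=2^{K^{1/3}}$ the earlier bounds are of order $K^{4/3}$ and $K^{4/3}/\log K$, while ours is $(1+o(1))K$. The price is a larger polylogarithmic factor in the encoding and decoding times than in [1].

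The key idea is a counting argument. Given any $t$ numbers, only $O(t^2)$ values of the signal can be integer combinations of them with coefficients of size $2^{O(t)}$. So in a random bucket of $t\ll\sqrt K$ values, a typical value is not such a combination of the others. The bucket may still satisfy many integer relations, but no short relation gives that value the coefficient $1$. Lattice reduction followed by a greatest common divisor detects this property. We use the same test twice, first to learn the values and then to learn their positions.

## II. Related work

Zhang and Pfister [3] identified sudo-decoding with the verification decoding of Luby and Mitzenmacher [4]. Provided that no false verification occurs, they showed that $3K$ measurements suffice when $K=\delta N$, with $\delta$ small and fixed as $N\to\infty$. Mendoza-Smith and Tanner [5] decode signals with distinct subset sums using expander matrices. Theorem 3(c) shows that decoders based on equality tests cannot reach our bounds.

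Bshouty and Mazzawi [2], extending Choi and Kim [6], proved that zero–one matrices with $O(K\log N/\log K)$ rows determine all real $K$-sparse signals. This is the best earlier bound we know for the class of [1] that holds for all $N$ and $K$. With unrestricted matrix entries the problem is different: Prony's method needs $2K$ measurements, and SHO-FA [7] uses $O(K)$ measurements and operations. Spatially coupled Gaussian matrices achieve $K+o(N)$ for i.i.d. signals with a known prior [8].

Lagarias and Odlyzko [10] and Frieze [11] used the LLL algorithm [9] to solve subset sum with $t$ *random* weights of order $t^2$ bits. Our Lemmas 2 and 4 give a counterpart for random subsets of an arbitrary set with distinct subset sums. Searching for relations among several subset sums with unknown weights is the orthogonal lattice attack of Nguyen and Stern [12]; see also Coron and Gini [13]. These works also assume random weights. Gamarnik, Kızıldağ and Zadik [14] apply lattice reduction and integer relations to regression, with coefficients that are rational or come from a known rationally independent set.

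Several tools are borrowed. The passage from real to integer vectors is that of Frank and Tardos [15], and integer relation finding over the reals goes back to [16]. Hashing with bit tests is standard [17]. The count in Lemma 4 is the usual one for sets with distinct subset sums (compare [18]).

## III. Lattice sudocodes

### A. Setup

Logarithms are to base 2, and $[N]=\{0,\dots,N-1\}$. Let $\mathcal D(N,K)$ be the set of $x\in\mathbb{R}^N$ with at most $K$ non-zero entries such that distinct subsets of the support have distinct sums. In particular, the non-zero entries, which we call the *values* of $x$, are distinct. This class contains the signals of [1].

A *scheme* is a random matrix $\Phi\in\{0,1\}^{M\times N}$, drawn independently of $x$, together with a decoder. The decoder receives $\Phi x$ exactly and has random access to the tables defining $\Phi$. We count arithmetic operations, comparisons and table lookups. The failure probability is the worst case over fixed $x\in\mathcal D(N,K)$.

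Fix an integer $c\ge1$. Implied constants may depend on $c$, and $K$ is sufficiently large. A probability is *negligible* if it is $K^{-\omega(1)}$.

The *bit tests* of a set of coordinates consist of one measurement for each binary digit of the index. That measurement sums the coordinates in the set whose index has a 1 in that digit.

A *relation* of $y\in\mathbb{R}^m$ is a vector $b\in\mathbb{Z}^m$ with $b\cdot y=0$. An element $v$ of a finite set $S\subset\mathbb{R}$ is *$G$-redundant in $S$* if
$$v=\sum_{w\in S\setminus\{v\}}\xi_ww\qquad\text{for some integers }|\xi_w|\le G .$$

### B. Encoding

The scheme has a parameter $\lambda$ with $\log^2K\le\lambda\le\sqrt K$. All random choices below are uniform and independent.

Put $U=K^{c+3}$ and choose a random map $h:[N]\to[U]$. Define the *short signal* $\tilde x\in\mathbb{R}^U$ by $\tilde x_j=\sum_{h(i)=j}x_i$. A zero–one measurement of $\tilde x$ is also a zero–one measurement of $x$.

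**Phase 1: values.** Set
$$\tau=\min(\lambda,K^{1/8}),\qquad \mu=\tau^2\log^2K,\qquad B=\lceil K/\mu\rceil,\qquad t=\lceil(1+1/\tau)\mu\rceil,$$
$$Q=t^4,\qquad u=\lceil8\log t\rceil,\qquad m=t+2u,\qquad \theta=\frac1{\tau\log^2K}.$$
Give each $j\in[U]$ a random bucket in $[B]$ and a random *tag* $g(j)\in[Q]$. Each bucket has its own random vectors $a_g\in\{0,1\}^m$, $g\in[Q]$. For each bucket, measure
$$y=\sum_{j\text{ in the bucket}}\tilde x_j\,a_{g(j)}\in\mathbb{R}^m$$
and the $\lceil\log U\rceil$ bit tests of $\tilde x$ on the bucket.

We also take *repair measurements*. Put $k_0=\lceil4t\theta B\rceil$ and choose $6\lceil\log U\rceil$ random maps from $[U]$ to $8k_0$ cells. For every cell of every map, measure the sum and the bit tests of $\tilde x$.

**Phase 2: positions.** A *round* with $B'$ buckets chooses a random map $f:[U]\to[B']$ and puts $i\in[N]$ in bucket $f(h(i))$. It measures the $\lceil\log N\rceil$ bit tests of $x$ on every bucket. Each round also has a *capacity*, used by the decoder.

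There is one *halving round* for each $k=K,K/2,K/4,\dots$ with $k>K^{1/4}$. It has $B_k=\lceil k/\mu_k\rceil$ buckets and capacity $t_k=\lceil2\mu_k\rceil$, where
$$\mu_k=\min(\lambda,\gamma\sqrt k)$$
and $\gamma>0$ is a small absolute constant. These are followed by $4(c+2)$ *final rounds*, each with $\lceil\sqrt K\rceil$ buckets and capacity 1.

### C. Decoding

The decoder uses two subroutines, constructed in Section IV-A.

- $\mathrm{Test}(y,a,H)$ looks for a short relation $b$ of $y$ with $b\cdot a=1$.
- $\mathrm{Read}(S,\sigma,v)$ is given a sum $\sigma$ of an unknown subset of $S$. It either reports whether $v$ belongs to that subset or abstains.

**Phase 1.** In each bucket, let $\Gamma$ be the set of tags $g$ for which $\mathrm{Test}(y,a_g,m^m)$ *rejects*. Check that $|\Gamma|\le t$ and that $y=\sum_{g\in\Gamma}v_ga_g$ has a unique solution, with distinct entries $v_g$. Apply Read to the bit tests to spell out an index in $[U]$ for each $v_g$, and output these index–value pairs. If any step fails, the bucket outputs nothing.

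Let $\hat x$ be the sum of the outputs of all buckets. Subtract its contribution from the repair measurements. Suppose that a cell now has sum $\sigma\ne0$ and that each of its bit tests equals $0$ or $\sigma$. The bit tests then spell an index $j$, and the cell *proposes* $(j,\sigma)$ if $j$ belongs to it. Add to $\hat x$ every pair proposed under more than half of the maps. The result is the estimate of $\tilde x$.

**Phase 2.** Knowing $\tilde x$, the decoder knows which values lie in each bucket of each round. Call a value *resolved* once its position in $[N]$ is known. In each round, subtract the resolved values from the bit tests. In every bucket whose number of unresolved values is within the capacity, apply Read to every unresolved value and every bit test. A value becomes resolved if Read never abstains on it.

## IV. Analysis of lattice decoding

### A. The relation test

We use three standard polynomial-time algorithms on rational input.

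1. *Simultaneous approximation* [9, Prop. 1.39]. Given $\alpha\in\mathbb{Q}^m$ and $0<\delta<1$, one can find $z\in\mathbb{Z}^m$ and an integer $1\le q\le2^{m(m+1)/4}\delta^{-m}$ with $\|q\alpha-z\|_\infty\le\delta$.
2. One can find a basis of the integer kernel of an integer matrix [19].
3. *LLL reduction* [9]. One can find a basis $b_1,b_2,\dots$ of a lattice in $\mathbb{Z}^m$ whose Gram–Schmidt vectors satisfy $\|b_j\|_2^2\le2^{r-1}\|b_r^*\|_2^2$ for all $j\le r$.

**Lemma 1:** There is a procedure $\mathrm{Test}(y,a,H)$, for $y\in\mathbb{R}^m$, $a\in\{0,1\}^m$ and an integer $H\ge1$, that uses $\mathrm{poly}(m,\log 2H)$ operations and has the following properties.

(i) It accepts if $b\cdot a=1$ for some integer combination $b$ of relations of $y$ that each have Euclidean norm at most $H$.

(ii) If it accepts, then $y$ has a relation $b$ with $b\cdot a=1$ and $\|b\|_1\le m^32^mH^2$.

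*Proof:* Put $X=\sqrt m\,2^{m/2}H$ and $W=\lceil X\rceil$. We first replace $y$ by integer vectors, following [15].

Let $w\ne0$ be a real vector, scaled so that $\|w\|_\infty=1$, and let $\delta=1/(4W)$. By binary search, approximate each entry of $w$ by a rational to within $\delta^{m+1}2^{-m(m+1)/4}$. Simultaneous approximation then gives $q\ge1$ and $z\in\mathbb{Z}^m$ such that $w'=qw-z$ has $\|w'\|_\infty\le1/(2W)$.

For an integer vector $b$ with $\|b\|_1\le W$, the number $b\cdot z$ is an integer and $|b\cdot w'|\le1/2$. Hence
$$b\cdot w=0\iff b\cdot z=0\ \text{ and }\ b\cdot w'=0 .$$
Also $w'_i=0$ whenever $w_i\in\{0,\pm1\}$, so $w'$ has smaller support than $w$. Starting from $y$ and iterating at most $m$ times, we obtain integer vectors $z_1,\dots,z_d$ of polynomial bit length. Let $\Lambda$ be the lattice of integer vectors orthogonal to all of them. An integer vector of $\ell_1$ norm at most $W$ lies in $\Lambda$ exactly when it is a relation of $y$.

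Compute an LLL-reduced basis of $\Lambda$. Let $r$ be the last index with $\|b_r^*\|_2\le H$, or $r=0$ if there is none. Accept if and only if $r\ge1$ and the integers $n_j=b_j\cdot a$, $j\le r$, have greatest common divisor 1.

A lattice vector whose last non-zero coefficient has index $j$ has norm at least $\|b_j^*\|_2$. So every relation of norm at most $H$ is an integer combination of $b_1,\dots,b_r$. This proves (i).

For $j\le r$ we have $\|b_j\|_1\le X$, so $b_j$ is a relation of $y$ and $|n_j|\le X$. On acceptance, write $\sum_j\xi_jn_j=1$, and relabel so that $n_1\ne0$. Reduce $\xi_2,\dots,\xi_r$ modulo $n_1$ and adjust $\xi_1$. Then all $|\xi_j|\le mX$, and $b=\sum_j\xi_jb_j$ has $\|b\|_1\le m^2X^2$. This proves (ii). □

**Lemma 2:** Let $|S|\le t$, let $v\in S$, and let $\sigma$ be the sum of a subset $S'\subseteq S$. There is a procedure $\mathrm{Read}(S,\sigma,v)$, using $\mathrm{poly}(t)$ operations, that either decides correctly whether $v\in S'$ or abstains. It abstains only if $v$ is $G_t$-redundant in $S$, where $G_t=2^{t+2}t^5$.

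*Proof:* Let $\bar\sigma=\sum_{w\in S}w-\sigma$. Form two vectors by listing $S\setminus\{v\}$ and appending $\sigma$ or $\bar\sigma$, respectively. Run Test on both, with $H=t$ and with $a$ the last unit vector.

By Lemma 1(i), the first test accepts if $v\notin S'$, and the second accepts if $v\in S'$. So when exactly one accepts, we know the answer. Otherwise we abstain.

If both accept, Lemma 1(ii) expresses $\sigma$ and $\bar\sigma$ as integer combinations of $S\setminus\{v\}$ with coefficients at most $2^tt^5$. Then $v=\sigma+\bar\sigma-\sum_{w\ne v}w$ is $G_t$-redundant. □

The next lemma separates the occupied tags of a bucket from the empty ones. It uses Odlyzko's observation [20] that, over any field, a subspace of dimension $\rho$ contains at most $2^\rho$ zero–one vectors. Indeed, some $\rho$ coordinates determine all the others.

**Lemma 3:** Let $m=t+2u$ with $t,u\ge1$, and put $G=2^mm^{2m+3}$. Let $y=Av$, where $A$ is a zero–one matrix with $m$ rows and at most $t$ columns, and $v$ has distinct entries.

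(i) If the entry $v_g$ is not $G$-redundant among the entries of $v$, then $\mathrm{Test}(y,a_g,m^m)$ rejects, where $a_g$ is the corresponding column of $A$.

(ii) For uniformly random $a\in\{0,1\}^m$, $\mathrm{Test}(y,a,m^m)$ rejects with probability at most $(2m\log m+1)2^{-u}$.

*Proof:* (i) Acceptance gives a relation $b$ with $b\cdot a_g=1$ and $\|b\|_1\le G$. Then $v_g=-\sum_{g'\ne g}(b\cdot a_{g'})v_{g'}$ is $G$-redundant.

(ii) Every vector of $\Lambda_0=\{b\in\mathbb{Z}^m:b^TA=0\}$ is a relation of $y$. Let $\rho\le t$ be the rank of $A$. Choose a non-zero $\rho\times\rho$ minor $\Delta$ with row set $I$, taking $\Delta=1$ if $\rho=0$.

For each $j\notin I$, Cramer's rule gives $b_j\in\Lambda_0$, supported on $I\cup\{j\}$, whose $j$th entry is $\Delta$. By Hadamard's inequality its entries are at most $t^{t/2}$ in absolute value. These $m-\rho$ independent vectors, together with the lattice points in their fundamental parallelepiped, generate $\Lambda_0$. All these generators have $\ell_1$ norm at most $m(t+1)t^{t/2}\le m^m$. By Lemma 1(i), rejection therefore implies that some prime $p$ divides $b\cdot a$ for every $b\in\Lambda_0$.

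*Case 1: $p\mid\Delta$.* There are at most $m\log m$ such primes. Since $\mathbb{Z}^m/\Lambda_0$ is torsion-free, the reduction of $\Lambda_0$ modulo $p$ has dimension $m-\rho$. So $a$ must lie in a fixed $\rho$-dimensional subspace of $\mathbb{F}_p^m$. This has probability at most $2^{\rho-m}\le2^{-2u}$.

*Case 2: $p\nmid\Delta$.* Condition on the entries of $a$ in $I$. The integers $b_j\cdot a$, $j\notin I$, are now independent, and each is uniform on two numbers that differ by $\Delta$. Choose disjoint sets $J_1,J_2$ of $u$ indices outside $I$.

Except with probability $2^{-u}$, some $j\in J_1$ has $b_j\cdot a\ne0$. The first such integer has at most $m\log m$ prime divisors. Each of them that does not divide $\Delta$ divides all of $b_j\cdot a$, $j\in J_2$, with probability at most $2^{-u}$.

Adding the bounds from the two cases completes the proof. □

### B. Choice of bucket size

The following lemma is where distinct subset sums are used.

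**Lemma 4:** Let $V$ be a finite set with distinct subset sums, and let $t,G\ge1$ and $B\ge2$ be integers. Place the elements of $V$ independently and uniformly in $B$ buckets. Let $S$ be the contents of one bucket and $\mathrm{red}_G(S)$ its number of $G$-redundant elements. Then
$$\mathbb E\big[\mathrm{red}_G(S)\,\mathbf 1\{|S|\le t\}\big]\le\frac{6t\log(3tG)}{B}.$$

*Proof:* Fix $T\subseteq V$ with $|T|<t$. Suppose that $n\ge1$ elements of $V$ are integer combinations of $T$ with coefficients at most $G$ in absolute value. Their $2^n$ subset sums are distinct, and are combinations of $T$ with coefficients at most $nG$. Hence $2^n\le(3nG)^t$, and
$$\frac nt\le\log\frac nt+\log(3tG)\le\frac23\cdot\frac nt+\log(3tG).$$
Thus $n\le3t\log(3tG)$.

The expectation in the lemma is the sum of $\Pr(S=T\cup\{v\})$ over all $T$ with $|T|<t$ and all $v\in V\setminus T$ that are such combinations of $T$. Each term equals $\Pr(S=T)/(B-1)$. Summing over $v$ and then over $T$ gives at most $3t\log(3tG)/(B-1)$, and $B-1\ge B/2$. □

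For $G=G_t$, the expected number of redundant values in all buckets within capacity is $O(t^2)$, whatever the size of $V$. This is why Phase 2 can use buckets of size proportional to $\sqrt k$.

### C. Number of measurements $M$

The map $h$ is injective on the support of $x$ except with probability $K^2/U=K^{-c-1}$. We condition on such an $h$. Then $\tilde x\in\mathcal D(U,K)$, and $\tilde x$ has the same values as $x$.

**Proposition 1:** Phase 1 uses $K+O(K/\tau)$ measurements and recovers $\tilde x$ except with probability $O(K^{-c-1})$.

*Proof:* We have $\log^2K\le\tau\le K^{1/8}$ and $m=t+O(\log K)=O(\mu)$. The buckets use
$$B(m+\lceil\log U\rceil)\le(K/\mu+1)\big(\mu+\mu/\tau+O(\log K)\big)=K+O(K/\tau)$$
measurements. The repair step uses $O(k_0\log^2K)=O(\theta K\log^2K)=O(K/\tau)$.

By the Chernoff bound, a given bucket holds more than $t$ values with probability at most $\exp(-\mu/(3\tau^2))=\exp(-(\log^2K)/3)$. So the probability that any bucket overflows is negligible. A bucket that does not overflow can be bad in two ways.

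*Type 1: it contains a $G$-redundant value,* with $G$ as in Lemma 3. Since $\log G=O(t\log t)$, Lemma 4 bounds the probability of this by
$$O(t^2\log t/B)=O(\tau^6\log^7K/K)=o(\theta),$$
where we used $\tau^7\le K^{7/8}$. Moving one value changes the number of type 1 buckets by at most 2. By McDiarmid's inequality, that number exceeds $\theta B$ with probability at most $\exp(-(\theta B)^2/(8K))$. This is negligible because $\theta B\ge K^{5/8}/\log^4K$.

*Type 2: one of the following occurs.*

- Two of its values share a tag.
- The vectors of its occupied tags are linearly dependent.
- Test rejects an unoccupied tag.

Condition on a placement of the values in buckets with no overflow. The type 2 events are then independent across buckets. The vector of an unoccupied tag is independent of $y$ and of the occupied vectors. By Odlyzko's observation and Lemma 3(ii), each type 2 event has probability at most
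$$t^2/Q+t\,2^{-2u}+Q(2m\log m+1)2^{-u}=O(t^{-2})=o(\theta).$$
By Hoeffding's inequality, more than $\theta B$ of them occur with negligible probability.

Consider a bucket of neither type. By Lemma 3(i), $\Gamma$ is exactly its set of occupied tags, so the linear system returns its values. Since $G\ge G_t$, Lemma 2 returns their indices.

Each bad bucket holds at most $t$ values and outputs at most $t$ pairs. So, except with negligible probability, $e=\tilde x-\hat x$ has at most $4t\theta B\le k_0$ non-zero entries. Moreover, $e$ is independent of the repair maps.

Call $j\in[U]$ *clear* for a repair map if no other index in the support of $e$ shares its cell. This has probability at least $7/8$. By Hoeffding's inequality and a union bound, with probability at least $1-1/U$ every $j$ is clear for more than half of the $6\lceil\log U\rceil$ maps.

When $j$ is clear, it is proposed with value $e_j$ if $e_j\ne0$, and it is not proposed if $e_j=0$. The majority rule therefore returns $e$ exactly. □

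**Proposition 2:** Phase 2 uses $O(K\log N/\lambda)$ measurements. Given $\tilde x$, it recovers $x$ except with probability $O(K^{-c-1})$.

*Proof:* The total number of buckets is
$$\sum_kO\big(k/\lambda+\sqrt k\big)+O(\sqrt K)=O(K/\lambda),$$
and each costs $\lceil\log N\rceil$ measurements. By Lemma 2, no value is ever resolved incorrectly.

Suppose that at most $k$ values are unresolved before halving round $k$. They have distinct images under $h$, so the round places them independently and uniformly, in sets $S_1,\dots,S_{B_k}$. Since $\mu_k\ge\log^2K$, the probability that some $|S_b|$ exceeds $t_k$ is negligible. If none does, the number left unresolved is at most
$$Z=\sum_b\min\{t_k,\ \mathrm{red}_{G_{t_k}}(S_b)\}.$$
We have $\log G_{t_k}=O(t_k)$ and $t_k\le3\gamma\sqrt k$. Lemma 4 thus gives $\mathbb EZ\le O(t_k^2)+o(1)\le k/4$, for a suitable absolute constant $\gamma$.

Each summand of $Z$ lies in $[0,t_k]$ and is a non-decreasing function of the set $S_b$. We now use three facts from [21]:

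- The indicators "value $v$ lies in bucket $b$" are negatively associated.
- Non-decreasing functions of disjoint families of such variables are negatively associated.
- Hoeffding's inequality holds for bounded negatively associated variables.

Since $B_kt_k^2\le18k\mu_k$, they give
$$\Pr(Z>k/2)\le\exp\Big(-\frac{k^2}{8B_kt_k^2}\Big)\le\exp\Big(-\frac{k}{144\mu_k}\Big)=\exp\big(-\Omega(K^{1/8})\big).$$
There are $O(\log K)$ halving rounds. Except with negligible probability, at most $K^{1/4}$ values survive them.

In a final round, an unresolved value shares its bucket with another unresolved value with probability at most $K^{-1/4}$. Otherwise it is resolved, because a lone non-zero value is not redundant. The probability that some value survives all $4(c+2)$ final rounds is at most $K^{1/4}K^{-c-2}$. □

### D. Computational complexity

Phase 1 spends $\mathrm{poly}(t)$ operations on each bucket, and $K\,\mathrm{polylog}(K)$ on the repair step. Each of the $O(\log K)$ rounds of Phase 2 makes $O(K\log N)$ subtractions and calls to Read, on sets of size at most $3\lambda$. Since $t=\lambda^{O(1)}$, decoding takes $K(\lambda\log N)^{O(1)}$ operations. Each column of $\Phi$ has $O(m+\log K\log N)$ ones.

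We summarize with the main theorem.

**Theorem 1:** Fix $c\ge1$. Let $K$ be sufficiently large, $N\ge K$ and $1\le\lambda\le\sqrt K$. There is a scheme for $\mathcal D(N,K)$ with failure probability at most $K^{-c}$ and
$$M\le K+O\Big(K^{7/8}+\frac{K\log N}{\lambda}\Big).$$
Decoding takes $K(\lambda\log N)^{O(1)}$ operations, and encoding takes $N(\lambda\log N)^{O(1)}$ additions.

*Proof:* Replacing $\lambda$ by $\max(\lambda,\log^2K)$ preserves all the claims, so the construction of Section III applies. Combine Propositions 1 and 2 with the operation counts above, using $K/\tau\le K^{7/8}+K/\lambda$. The total failure probability is $O(K^{-c-1})\le K^{-c}$. □

Taking $\lambda=\min(\sqrt K,\log^2N)$ gives the following.

**Corollary 1:** If $K\to\infty$ and $\log N=o(\sqrt K)$, there is a scheme for $\mathcal D(N,K)$ with $M=(1+o(1))K$ and failure probability at most $K^{-c}$. Decoding takes $K\,\mathrm{polylog}(N)$ operations.

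The decoder does not rely on infinite precision when $x$ is rational. In Lemma 1, the unscaled form of the step $w\mapsto w'$ is $w\mapsto qw-\|w\|_\infty z$, so bit lengths grow additively. The remaining steps are sums, linear solves and LLL reductions. The bit complexity is therefore polynomial in $K$, $\log N$ and the bit length of $x$.

If we allow time polynomial in $N$, the optimal order is reached for every $N$.

**Theorem 2:** Fix $c\ge1$ and $0<\epsilon\le1$. For all sufficiently large $K$ and all $N\ge K$, there is a scheme for $\mathcal D(N,K)$ with failure probability at most $K^{-c}$ and
$$M\le(1+\epsilon)K+\log N .$$
Decoding takes $N^{O(1/\epsilon)}$ operations.

*Proof:* Run Phase 1 with $\lambda=\log^2K$, which costs $K+o(K)$ measurements. Put $L=\lceil\log N\rceil$. Replace Phase 2 by a single round with $\lceil\epsilon K/(2L)\rceil$ buckets, which costs at most $\epsilon K/2+L$ measurements.

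The mean number of values in a bucket is at most $2L/\epsilon$. Let $R=12L/\epsilon+(c+2)\log K$. By the Chernoff bound, a given bucket holds $R$ or more values with probability at most $2^{-R}$. So all buckets hold fewer, except with probability $K^{-c-1}$.

In that case, enumerate the at most $2^R=N^{O(1/\epsilon)}$ subset sums of each bucket. They are distinct, so each bit test identifies the subset that produced it. This determines all positions. □

## V. Lower bounds

We now show that Corollary 1 is asymptotically optimal, and that Theorem 2 is optimal within a factor $2+\epsilon+o(1)$. Decoders are assumed measurable.

Call a decoder *$T$-matching* if it determines the support using only $\Phi$ and at most $T$ adaptively chosen tests "is $\ell(y)=0$?", for linear forms $\ell$. With exact matching, the decoder of [1] is of this kind, since its search tree only accelerates pairwise equality tests.

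**Theorem 3:** Let $2\le K\le N$.

(a) A scheme for $\mathcal D(N,K)$ with failure probability at most $1/2$ has $M\ge\max(K,\log N-2)$.

(b) A single zero–one matrix that is injective on $\mathcal D(N,K)$ has $M\ge\log\binom N{\lfloor K/2\rfloor}/\log(K+1)$.

(c) If the scheme in (a) has a $T$-matching decoder, then $M\ge\big(\log\binom NK-1\big)/\log(T+1)$.

*Proof:* For (a) and (c), it suffices to bound the success probability on a random signal for each fixed matrix and decoder.

(a) Suppose $M<K$. Fix a support of size $K$ and draw independent Gaussian values, which have distinct subset sums almost surely. The corresponding columns have a non-zero kernel vector. The decoder is correct on at most one point of each line in that direction, so it succeeds with probability zero.

Next, place the values $1,2,\dots,2^{K-1}$ at uniformly random distinct positions. There are at least $(N/e)^K$ such signals and at most $2^{KM}$ measurement vectors. Success with probability $1/2$ requires $M\ge\log(N/e)-1/K\ge\log N-2$.

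(b) For a fixed support of size $K$, having distinct subset sums is an open, non-empty condition. If the corresponding columns were dependent, a small step along a kernel vector would contradict injectivity. So every $K$ columns are independent. The zero–one signals of weight $\lfloor K/2\rfloor$ therefore have distinct images in $\{0,\dots,K\}^M$.

(c) We may assume that the decoder never tests a form in the span of those already found to vanish. Then at most $M$ answers are "yes", and there are at most $\sum_{j\le M}\binom Tj\le(T+1)^M$ answer sequences. The second distribution in (a) has a uniformly random support. Hence $(T+1)^M\ge\frac12\binom NK$. □

## VI. Discussion

Theorem 3 shows that the features of our scheme are needed. When $N\ge K^2$, a matrix that works for all signals at once requires $\Omega(K\log N/\log K)$ rows, and so does a matching decoder with $\mathrm{poly}(K)$ tests. The same order is required for unrestricted $K$-sparse signals, by counting zero–one signals.

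Our guarantees are asymptotic. We have not optimized the constants or the exponents in the running time, and we report no experiments. We also assume exact measurements and prove no robustness to noise.

Two questions remain open. The first is whether $O(K+\log N)$ measurements allow decoding in time $\mathrm{poly}(K,\log N)$ when $\log N\gg\sqrt K$. The limit $\sqrt K$ in our analysis comes from the $2^{O(t)}$ approximation factor of LLL. The second is the exact constant when $\log N$ is proportional to $K$, where Theorems 2 and 3 leave a gap between $\max(K,\log N)$ and $K+\log N$.
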